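# The Stochastic Proximal Gradient Method without Variance Control: Exact Conditions for Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the stochastic proximal gradient method converges almost surely without any growth condition on the variance. The sampled functions are convex, and the only growth assumption is that the mean of the explicitly treated ones grows at most quadratically. For nonsummable step sizes of order $O(1/n)$, a first moment at one solution forces the iterates to approach a bounded solution set, and an $L\log L$ moment forces them to converge. No other decreasing Robbins–Monro sequence tolerates arbitrary variance growth. Dually, a variance bound $\psi(\|x\|)$ is tolerated by all Robbins–Monro sequences exactly when $\int^{\infty} r\,dr/\psi(r)=+\infty$. For step sizes $n^{-a}$ with $1/2<a<1$, the critical growth is $r^2(\ln r)^{a/(1-a)}$. An application to importance sampling is given.

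## 1. Introduction

We consider the following composite problem in a Euclidean space $H$. Both terms are accessible only through samples.

**Problem 1.1.** Let $k$ be a random variable with values in a measurable space $(K,\mathcal K)$. For each value of $k$, let $f_k\in\Gamma_0(H)$, let $g_k\colon H\to\mathbb R$ be convex, and let $G_k$ be a selection of $\partial g_k$. Suppose that $f=\mathsf Ef_k$ is well defined and belongs to $\Gamma_0(H)$, that $g=\mathsf Eg_k$ is real-valued, and that
$$
(\exists\beta>0)(\forall x\in H)\quad g(x)\le\beta(1+\|x\|^2).\tag{1.1}
$$
The goal is to find a point in $Z=\operatorname{Argmin}(f+g)$, which is assumed to be nonempty.

Condition (1.1) holds whenever $\nabla g$ is Lipschitzian. The functions $g_k$ may be nonsmooth, and the domains of the functions $f_k$ may differ.

**Algorithm 1.2.** Let $(\gamma_n)_{n\in\mathbb N}$ be strictly positive numbers, let $x_0$ be an $H$-valued random variable, and let $(k_n)_{n\in\mathbb N}$ be independent copies of $k$, independent of $x_0$. Set
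$$
(\forall n\in\mathbb N)\quad x_{n+1}=\operatorname{prox}_{\gamma_nf_{k_n}}\bigl(x_n-\gamma_nG_{k_n}(x_n)\bigr).
$$

We call $(\gamma_n)$ a *Robbins–Monro sequence* if $\sum\gamma_n=+\infty$ and $\sum\gamma_n^2<+\infty$.

The main difficulty is to show that the explicit step keeps the iterates bounded. Since Blum [5] and Gladyshev [10], this has usually been ensured by assuming that $\mathsf E\|G_k(x)\|^2=O(1+\|x\|^2)$. The account in [1] identifies this as the weakest of the standard variance assumptions. Analyses that require a finite variance only at a solution, such as [8, 15, 22], assume uniformly Lipschitzian sampled operators, which implies the same quadratic bound. Linear growth of $G_k$ with a square-integrable coefficient is assumed in [4]. When the variance is only locally bounded, divergence is left as a possibility in [17]. It can be avoided by changing the method, through truncations [6] or implicit steps [2, 18].

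Heavy-tailed noise is treated in [14] under a bound $O(1+\|x\|^p)$ on a moment of order $p>1$. The endpoint $p=1$, with independent identically distributed samples and step sizes $1/n$, is left open there. First moments suffice in [12], for contractive problems in which the noise is a state-independent sequence multiplied by a scalar of linear growth.

Our starting point is the work of Madariaga [13], whose aim is convergence without control of the variance. Theorem 3.5 of [13] asserts convergence for every Robbins–Monro sequence when the mean gradient $\nabla g$ is Lipschitzian and the second moments are bounded by $\psi(\|x\|)$, where $\psi$ is an arbitrary increasing function. Its proof, however, also uses a common Lipschitz constant for the sampled gradients $\nabla g_k$. That property holds in the corollaries and applications of [13], but it brings back the quadratic variance bound. We determine what happens without it.

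- If $\gamma_n=O(1/n)$ and $\sum\gamma_n=+\infty$, the method converges with no growth condition on the variance, which may be infinite everywhere (Theorem 3.5).
- For every other decreasing Robbins–Monro sequence, it can diverge under the hypotheses stated in [13] (Theorem 4.3(i)).
- When $\psi(r)/r^2$ is increasing, all Robbins–Monro sequences work if and only if $\int^\infty r\,dr/\psi(r)=+\infty$ (Theorem 4.3(ii)).
- For $\gamma_n=c(n+1)^{-a}$ with $1/2<a<1$, the growth $r^2(\ln r)^b$ is tolerated if and only if $b<a/(1-a)$. At the critical exponent, the method can diverge on $g(x)=x^2/2$ (Theorem 4.3(iii)).

The first result cannot rest on a supermartingale inequality for the squared distance, whose conditional expectation may be infinite. Instead, we show that convexity of the samples gives every large ball a probability of trapping the iterates forever that is bounded below independently of its radius. A zero–one law then gives boundedness.

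Section 2 fixes the notation. Section 3 contains the convergence results, Section 4 proves that they are sharp, and Section 5 treats importance sampling. Convergence in the mean is not considered.

## 2. Notation

$\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions on $H$. For $h\in\Gamma_0(H)$, $\partial^0h(x)$ is the element of least norm of $\partial h(x)$, and $\operatorname{prox}_hx$ is the minimizer of $h+\|\cdot-x\|^2/2$. The distance to $Z$ is $d_Z$, and the projection onto $Z$ is $\operatorname{proj}_Z$. We write $t_+=\max\{t,0\}$. The words increasing and decreasing are used in the weak sense.

The quantities $f_k(x)$, $g_k(x)$, $G_k(x)$, and $\operatorname{prox}_{\gamma f_k}x$ are assumed to be jointly measurable in $(k,x)$. We set
$$
\mathcal F_n=\sigma(x_0,k_0,\dots,k_{n-1}),\qquad t_n=\sum_{m<n}\gamma_m,\qquad \rho_n=\sum_{m\ge n}\gamma_m^2 .
$$
By independence, conditional expectations given $\mathcal F_n$ are computed by freezing the $\mathcal F_n$-measurable variables. By conditioning on $x_0$, we may take it to be deterministic in the proofs. Standard facts from convex analysis and martingale theory can be found in [3] and [21].

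## 3. Convergence analysis

**Assumption 3.1.** There exist $\bar z\in Z$ and measurable selections $s_k\in\partial f_k(\bar z)$ and $u_k\in\partial g_k(\bar z)$ such that $\xi_k=s_k+u_k$ is integrable and $\mathsf E\xi_k=0$.

**Assumption 3.2.** We have $\mathsf E\|\xi_k\|^2<+\infty$ and, for some increasing function $\psi\colon[0,+\infty)\to(0,+\infty)$, one of the following holds:

(a) $\mathsf E\|s_k+G_k(x)\|^2\le\psi(\|x\|)$ for every $x\in H$.

(b) $\operatorname{dom}\partial f_k=\operatorname{dom}\partial f$ for every $k$, and $\mathsf E\|\partial^0f_k(x)+G_k(x)\|^2\le\psi(\|x\|)$ for every $x\in\operatorname{dom}\partial f$.

Assumption 3.1 is Fermat's rule in sampled form. It is automatic when $f$ is not sampled (see Corollary 3.7). Assumptions 3.1 and 3.2(b) together are those of [13]. Our main convergence theorem does not use Assumption 3.2.

Two lemmas are needed. Item (i) of the first one is a scaled form of a bound that is familiar from convex $M$-estimation [16].

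**Lemma 3.3.** *Suppose that Assumption 3.1 holds, and write $x^+=\operatorname{prox}_{\gamma f_k}(x-\gamma G_k(x))$.*

*(i) There exist $C>0$ and a measurable function $(k,R)\mapsto M_k(R)$ such that, for every $R\ge1$,*
$$
\sup_{\|x-\bar z\|\le R}\|s_k+G_k(x)\|\le M_k(R)\quad\text{and}\quad\mathsf EM_k(R)\le CR .
$$

*(ii) For every $\gamma>0$, $\|x^+-\bar z\|\le\|x-\bar z\|+\gamma\|s_k+G_k(x)\|$.*

*(iii) There exist convex $1$-Lipschitzian functions $D_k\ge0$, measurable in $k$, with the following properties. The function $\Phi=\mathsf ED_k$ is finite and $Z=\{\Phi=0\}$. Whenever $\gamma\le1/2$, $D_k(z)=0$, and $a\in\{s_k\}\cup\partial f_k(x)$,*
$$
\|x^+-z\|^2\le\|x-z\|^2-2\gamma D_k(x)-2\gamma\langle\xi_k,x-z\rangle+2\gamma^2\|a+G_k(x)\|^2.\tag{3.1}
$$

*Proof.* Define
$$
F_k=f_k-f_k(\bar z)-\langle s_k,\cdot-\bar z\rangle,\qquad B_k=g_k-g_k(\bar z)-\langle u_k,\cdot-\bar z\rangle .
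$$
These convex functions are nonnegative and vanish at $\bar z$. With $v=s_k+G_k(x)$, we have
$$
x^+=\operatorname{prox}_{\gamma F_k}(x-\gamma v)\quad\text{and}\quad v-\xi_k\in\partial B_k(x).\tag{3.2}
$$

(i): Let $(e_i)$ be an orthonormal basis of $H$ and set $y_i=2R\sqrt{\dim H}\,e_i$. The ball with center $\bar z$ and radius $2R$ lies in the convex hull of the points $\bar z\pm y_i$. Let $\|x-\bar z\|\le R$ and $0\ne w\in\partial B_k(x)$. Then
$$
R\|w\|\le B_k\Bigl(x+\frac{Rw}{\|w\|}\Bigr)\le\sum_i\bigl(B_k(\bar z+y_i)+B_k(\bar z-y_i)\bigr).
$$
By (3.2), we may therefore take
$$
M_k(R)=\|\xi_k\|+\frac1R\sum_i\bigl(g_k(\bar z+y_i)+g_k(\bar z-y_i)-2g_k(\bar z)\bigr).
$$
The bound on its expectation follows from (1.1).

(ii): The operator $\operatorname{prox}_{\gamma F_k}$ is nonexpansive and fixes $\bar z$.

(iii): Set
$$
\widetilde F_k(x)=\min_y\Bigl(F_k(y)+\tfrac12\|x-y\|^2\Bigr),\qquad D_k(x)=\inf_y\bigl(\widetilde F_k(y)+B_k(y)+\|x-y\|\bigr).
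$$
The infimum can be taken over a countable dense set, so $D_k$ is measurable in $k$. It is convex and $1$-Lipschitzian, and $0\le D_k\le\widetilde F_k+B_k$. Moreover, $D_k(x)=0$ if and only if $F_k(x)=B_k(x)=0$. In particular, $\Phi\le\|\cdot-\bar z\|$. Since
$$
\mathsf E\bigl(F_k(x)+B_k(x)\bigr)=(f+g)(x)-(f+g)(\bar z),
$$
we obtain $Z=\{\Phi=0\}$.

Now let $D_k(z)=0$ and put $h=x^+-x$. The variational characterization of the proximity operator in (3.2) gives
$$
\|x^+-z\|^2\le\|x-z\|^2-2\gamma\langle v,x-z\rangle+T,\qquad T=-\|h\|^2-2\gamma F_k(x^+)-2\gamma\langle v,h\rangle .
$$
Also by (3.2), $\langle v,x-z\rangle\ge B_k(x)+\langle\xi_k,x-z\rangle$. Young's inequality and $\gamma\le1/2$ yield
$$
T\le-\tfrac12\|h\|^2-2\gamma F_k(x^+)+2\gamma^2\|v\|^2\le-2\gamma\widetilde F_k(x)+2\gamma^2\|v\|^2 .
$$
This proves (3.1) for $a=s_k$. If $a\in\partial f_k(x)$, then $F_k(x^+)\ge F_k(x)+\langle a-s_k,h\rangle$, so that $T\le-2\gamma F_k(x)+\gamma^2\|a+G_k(x)\|^2$. Since $F_k\ge\widetilde F_k$, (3.1) follows again. ∎

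Our condition on the step sizes is
$$
\kappa:=\sup_{t>0}\;t\operatorname{card}\{n\in\mathbb N:\gamma_n>t\}<+\infty.\tag{3.3}
$$
It holds if $\gamma_n=O(1/n)$, and it is equivalent to this property for decreasing sequences. It is the counting condition of Jamison, Orey, and Pruitt [11] for the weighted strong law of large numbers.

**Lemma 3.4.** *Suppose that (3.3) holds.*

*(i) For every $y>0$,*
$$
\sum_n\min\{1,\gamma_n^2y^2\}\le2\kappa y\quad\text{and}\quad\sum_{\gamma_ny>1}\gamma_n\le\kappa+\kappa(\ln(\kappa y))_+ .
$$
*In particular, $\sum\gamma_n^2<+\infty$.*

*(ii) For every $C>0$, there exist $c_0>0$ and $N_0\in\mathbb N$ such that every independent identically distributed sequence $(Y_n)$ with $Y_n\ge0$ and $\mathsf EY_n\le C$ satisfies*
$$
\mathsf P\Bigl(\sum_{n\ge N_0}\gamma_n^2Y_n^2\le\frac1{10}\Bigr)\ge c_0 .
$$

*Proof.* (i): Let $\nu(t)=\operatorname{card}\{n:\gamma_n>t\}$. Then $\nu(t)\le\kappa/t$, and $\nu(t)=0$ for $t>\kappa$. The two sums equal $\int_0^12s\,\nu(s/y)\,ds$ and $\nu(1/y)/y+\int_{1/y}^\infty\nu(t)\,dt$, respectively, and the bounds follow.

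(ii): Set $\lambda=80\kappa C$ and choose $N_0$ such that $\lambda C\gamma_n\le1/2$ for $n\ge N_0$. Put $a_n=1-\mathsf E\exp(-\lambda^2\gamma_n^2Y_n^2)$. Then
$$
a_n\le\mathsf E\min\{1,\lambda^2\gamma_n^2Y_0^2\}\le\lambda C\gamma_n ,
$$
and (i) gives $\sum a_n\le2\kappa C\lambda$. Let $Q=\sum_{n\ge N_0}\gamma_n^2Y_n^2$. Since $1-a\ge e^{-2a}$ on $[0,1/2]$,
$$
e^{-4\kappa C\lambda}\le\prod_{n\ge N_0}(1-a_n)=\mathsf Ee^{-\lambda^2Q}\le\mathsf P(Q\le1/10)+e^{-\lambda^2/10}.
$$
As $\lambda^2/10=8\kappa C\lambda$, we can take $c_0=e^{-4\kappa C\lambda}-e^{-8\kappa C\lambda}$. ∎

The constants in (ii) do not depend on the law of $Y_0$. This is the key to the next result.

**Theorem 3.5.** *Let $(x_n)$ be generated by Algorithm 1.2. Suppose that Assumption 3.1 and (3.3) hold, and that $\sum\gamma_n=+\infty$.*

*(i) If $Z$ is bounded, then $d_Z(x_n)\to0$ almost surely.*

*(ii) If $\mathsf E\bigl(\|\xi_k\|\ln(1+\|\xi_k\|)\bigr)<+\infty$, then $(x_n)$ converges almost surely to a $Z$-valued random variable.*

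*Proof.* **Step 1: truncation.** Set
$$
\widehat\xi_n=\xi_{k_n}1_{[\gamma_n\|\xi_{k_n}\|\le1]},\quad b_n=\mathsf E\widehat\xi_n,\quad\sigma_n^2=2\gamma_n^2\bigl(1+\mathsf E\|\widehat\xi_n\|^2\bigr),\quad v_n=s_{k_n}+G_{k_n}(x_n).
$$
Lemma 3.4(i) shows that
$$
\sum_n\mathsf P(\widehat\xi_n\ne\xi_{k_n})<+\infty\quad\text{and}\quad\sum_n\sigma_n^2<+\infty.\tag{3.4}
$$
Since $\mathsf E\xi_k=0$, we have $\|b_n\|\le\mathsf E(\|\xi_k\|1_{[\gamma_n\|\xi_k\|>1]})\to0$. In case (ii), Lemma 3.4(i) also gives $\sum\gamma_n\|b_n\|<+\infty$.

Let $z$ be an $\mathcal F_n$-measurable $Z$-valued random variable. Then $D_{k_n}(z)=0$ almost surely, because $\Phi(z)=0$. Hence $D_{k_n}(x_n)\le\|x_n-z\|$. It follows that
$$
\zeta_n(z)=\gamma_n\bigl(\Phi(x_n)-D_{k_n}(x_n)-\langle\widehat\xi_n-b_n,x_n-z\rangle\bigr)
$$
satisfies
$$
\mathsf E(\zeta_n(z)\mid\mathcal F_n)=0\quad\text{and}\quad\mathsf E(\zeta_n(z)^2\mid\mathcal F_n)\le\sigma_n^2\|x_n-z\|^2.\tag{3.5}
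$$
If $\gamma_n\le1/2$, then (3.1) gives, on the event $[\widehat\xi_n=\xi_{k_n}]$,
$$
\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\gamma_n\bigl(\|b_n\|\,\|x_n-z\|-\Phi(x_n)\bigr)+2\zeta_n(z)+2\gamma_n^2\|v_n\|^2.\tag{3.6}
$$

**Step 2: boundedness.** Write $r_n=\|x_n-\bar z\|$. Take $C$ from Lemma 3.3(i), and $c_0,N_0$ from Lemma 3.4(ii). In case (i), the convex function $\Phi$ has a compact zero set. Hence there exist $R_0\ge1$ and $\mu>0$ such that $\Phi(x)\ge\mu\|x-\bar z\|$ whenever $\|x-\bar z\|\ge R_0$. In case (ii), put $R_0=1$.

Let $N\ge N_0$ be so large that $\gamma_n\le1/2$ for $n\ge N$ and

- in case (i), $\|b_n\|\le\mu$ and $\gamma_n\|b_n\|\le1/10$ for $n\ge N$;
- in case (ii), $\sum_{n\ge N}\gamma_n\|b_n\|\le1/10$.

Define the $\mathcal F_N$-measurable radius $R=2\max\{R_0,r_N\}$. Let $A_N$ be the event on which $\widehat\xi_n=\xi_{k_n}$ for every $n\ge N$,
$$
\sum_{n\ge N}\gamma_n^2M_{k_n}(R)^2\le\frac{R^2}{10},\quad\text{and}\quad\sup_{l\ge N}\Bigl|\sum_{n=N}^l\zeta_n(\bar z)1_{[r_n\le R]}\Bigr|\le\frac{R^2}{20}.
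$$
Conditionally on $\mathcal F_N$, Lemma 3.4(ii) applies to $Y_n=M_{k_n}(R)/R$. Together with (3.4), (3.5), and Doob's maximal inequality, this gives
$$
\mathsf P(A_N\mid\mathcal F_N)\ge c_0-400\sum_{n\ge N}\sigma_n^2-\sum_{n\ge N}\mathsf P(\widehat\xi_n\ne\xi_{k_n})\ge\frac{c_0}2\tag{3.7}
$$
for all sufficiently large $N$.

We claim that $\sup_{n\ge N}r_n\le R$ on $A_N$. Suppose not. Let $\tau>N$ be the first index after $N$ with $r_\tau>R$, and let $m$ be the last index in $[N,\tau)$ with $r_m\le R/2$. Then
$$
\sum_{n=m}^{\tau-1}\gamma_n\bigl(\|b_n\|r_n-\Phi(x_n)\bigr)\le\frac R{10}\le\frac{R^2}{10}.
$$
This is immediate in case (ii). In case (i), it holds because only the term $n=m$ can be positive. Moreover, $\|v_n\|\le M_{k_n}(R)$ for $m\le n<\tau$. Summing (3.6) with $z=\bar z$ therefore gives
$$
\frac34R^2<r_\tau^2-r_m^2\le2\Bigl(\frac1{10}+\frac1{10}+\frac1{10}\Bigr)R^2,
$$
which is impossible. This proves the claim.

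Thus the event $A=[\sup_nr_n<+\infty]$ satisfies $\mathsf P(A\mid\mathcal F_N)\ge c_0/2$ for all large $N$. By Lévy's zero–one law, $\mathsf P(A\mid\mathcal F_N)\to1_A$ almost surely. Hence $\mathsf P(A)=1$.

**Step 3: the error terms.** For every integer $R\ge1$, Lemma 3.4(i) gives $\sum_n\mathsf E\min\{1,\gamma_n^2M_{k_n}(R)^2\}<+\infty$. Hence $\sum_n\gamma_n^2M_{k_n}(R)^2<+\infty$ almost surely. By Step 2, $\sum\gamma_n^2\|v_n\|^2<+\infty$ almost surely.

Let $z_n$ be either a fixed point of $Z$ or $\operatorname{proj}_Zx_n$. By (3.5), the partial sums of $\sum\zeta_n(z_n)1_{[\|x_n-z_n\|\le R]}$ form a martingale bounded in $L^2$. By Step 2, $\sum\zeta_n(z_n)$ therefore converges almost surely. Finally, by (3.4) and the Borel–Cantelli lemma, (3.6) holds almost surely for all large $n$.

**Step 4: proof of (i).** Fix an outcome for which the conclusions of Steps 2 and 3 hold, and put $\delta_n=d_Z(x_n)^2$. By (3.6) with $z=\operatorname{proj}_Zx_n$, for large $n$,
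$$
\delta_{n+1}\le\delta_n+2\gamma_n\bigl(\|b_n\|\sqrt{\delta_n}-\Phi(x_n)\bigr)+\eta_n,
$$
where $\sum\eta_n$ converges. Let $\varepsilon>0$. By compactness, there exists $\alpha>0$ such that $\Phi(x_n)\ge\alpha$ whenever $\delta_n\ge\varepsilon$. Hence, for large $n$,
$$
\delta_n\ge\varepsilon\ \Rightarrow\ \delta_{n+1}\le\delta_n-\alpha\gamma_n+\eta_n,\qquad\delta_n<\varepsilon\ \Rightarrow\ \delta_{n+1}\le2\varepsilon .
$$
Since $\sum\gamma_n=+\infty$, the first implication forces $\delta_n<\varepsilon$ infinitely often. Summing from the last such index before $n$ gives $\limsup\delta_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, $\delta_n\to0$.

**Step 5: proof of (ii).** Let $z\in Z$. Almost surely, (3.6) reads, for large $n$,
$$
\|x_{n+1}-z\|^2+2\gamma_n\Phi(x_n)\le\|x_n-z\|^2+\eta_n,
$$
where $\sum\eta_n$ converges. Hence $(\|x_n-z\|)$ converges and $\sum\gamma_n\Phi(x_n)<+\infty$ almost surely.

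We finish with the usual quasi-Fejér argument [7]. Using a countable dense subset of $Z$, we obtain one event of probability $1$ on which $(\|x_n-z\|)$ converges for every $z\in Z$. Since $\liminf\Phi(x_n)=0$, the sequence has a cluster point $x\in Z$. Taking $z=x$ gives $x_n\to x$. ∎

For larger step sizes, some restriction on the variance is needed. The proof of the next theorem uses a concave Lyapunov function, as in nonexplosion criteria of Osgood type for stochastic differential equations [9]. We combine it with a bound on the speed of escape that comes from the convexity of the samples.

**Theorem 3.6.** *Let $(x_n)$ be generated by Algorithm 1.2 with a Robbins–Monro sequence, and suppose that Assumptions 3.1 and 3.2 hold. Set $\Theta(R)=\int_R^\infty r\,dr/\psi(r)\in(0,+\infty]$, and suppose that*
$$
(\forall c>0)\quad\liminf_{n\to\infty}\frac{\rho_n}{\Theta(e^{ct_n})}=0.\tag{3.8}
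$$
*Then $(x_n)$ converges almost surely to a $Z$-valued random variable.*

*Proof.* Under Assumption 3.2(b), $x_n\in\operatorname{dom}\partial f_{k_{n-1}}=\operatorname{dom}\partial f$ for $n\ge1$. Apply (3.1) with $a=s_{k_n}$ in case (a), and with $a=\partial^0f_{k_n}(x_n)$ in case (b). For $z\in Z$ and large $n$, we get
$$
\mathsf E(\|x_{n+1}-z\|^2\mid\mathcal F_n)\le\|x_n-z\|^2-2\gamma_n\Phi(x_n)+2\gamma_n^2\psi(\|x_n\|).\tag{3.9}
$$

Let $r_n=\|x_n-\bar z\|$. Items (i) and (ii) of Lemma 3.3 give
$$
\mathsf E(1+r_{n+1}\mid\mathcal F_n)\le(1+C\gamma_n)(1+r_n).
$$
Thus $(1+r_n)e^{-Ct_n}$ is a nonnegative supermartingale, and it is almost surely bounded. With $R_N=e^{(C+1)t_N}/2$, it follows that $r_N/R_N\to0$ almost surely.

Fix a large $N$ such that $R_N\ge\|\bar z\|$. Put $\psi_1(r)=\psi(r+\|\bar z\|)$ and
$$
W(s)=\int_0^s\frac{d\sigma}{\psi_1(\max\{R_N,\sqrt\sigma\})}.
$$
The function $W$ is concave and increasing, and $W(r^2+h)\le W(r^2)+h/\psi_1(r)$ for $h\ge0$. By Jensen's inequality and (3.9), $(W(r_n^2)+2\rho_n)_{n\ge N}$ is a nonnegative supermartingale conditionally on $\mathcal F_N$. Furthermore,
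$$
W(r_N^2)\le\frac{r_N^2}{\psi_1(R_N)},\qquad W(+\infty)=\frac{R_N^2}{\psi_1(R_N)}+\int_{R_N}^\infty\frac{2r\,dr}{\psi_1(r)}\ge\frac{R_N^2}{\psi_1(R_N)}+\Theta(2R_N).
$$
The maximal inequality for nonnegative supermartingales now gives
$$
\mathsf P\Bigl(\sup_nr_n=+\infty\Bigr)\le\mathsf E\min\Bigl\{1,\frac{r_N^2}{R_N^2}\Bigr\}+\frac{2\rho_N}{\Theta(2R_N)} .
$$
By (3.8), the right-hand side tends to $0$ along a subsequence. Hence $(x_n)$ is almost surely bounded, and so $\sum\gamma_n^2\psi(\|x_n\|)<+\infty$ almost surely. The Robbins–Siegmund theorem [19], applied to (3.9), shows that $(\|x_n-z\|)$ converges and $\sum\gamma_n\Phi(x_n)<+\infty$ almost surely. We conclude as in Step 5 above. ∎

When $f$ is not sampled, Theorem 3.5 becomes a strong law of large numbers with no assumption on the noise beyond those of Problem 1.1.

**Corollary 3.7.** *In Problem 1.1, suppose that $f_k=f$ for every $k$ and that $Z$ is bounded. Let $c>0$ and $\gamma_n=c/(n+1)$. Then $d_Z(x_n)\to0$ almost surely.*

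*Proof.* Let $\bar z\in Z$. Since $g$ is real-valued, there exists $s\in\partial f(\bar z)$ such that $-s\in\partial g(\bar z)$. Every subgradient of the real-valued function $g=\mathsf Eg_k$ at $\bar z$ is the expectation of an integrable selection of $\partial g_k(\bar z)$ [20]. Thus Assumption 3.1 holds, and Theorem 3.5(i) applies. ∎

Kolmogorov's strong law is the case $f=0$, $c=1$, and $g_k(x)=\|x\|^2/2-\langle k,x\rangle$.

## 4. Sharpness of the convergence conditions

We call an instance of Problem 1.1 *smooth* if $f_k=0$, every $g_k$ is nonnegative with $g_k(0)=0$, and each of the gradients $\nabla g_k$ and $\nabla g$ is Lipschitzian. The Lipschitz constant of $\nabla g_k$ may depend on $k$. A smooth instance satisfies Assumption 3.1 with $\bar z=0$ and $\xi_k=0$.

**Proposition 4.1.** *Let $(\gamma_n)$ decrease to $0$, suppose that $\sup n\gamma_n=+\infty$, and let $\eta\in(0,1)$. There exist a smooth instance in $\mathbb R^2$ and a point $x_0$ such that $\sup_k\|\nabla g_k\|$ is bounded on bounded sets and $\mathsf P(\|x_n\|\to+\infty)\ge1-\eta$.*

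*Proof.* Write points as $(w,y)$. For $i\ge1$, set
$$
\eta_i=\frac{\eta}{3\cdot2^i},\qquad\varepsilon_1=\frac18,\qquad\varepsilon_{i+1}=\frac{\eta_i\varepsilon_i}{256},\qquad Y_i=\frac i{\varepsilon_i},
$$
$$
h_i(w,y)=\tfrac12(w-\varepsilon_iy-i)_+^2+\tfrac12(-w-\varepsilon_iy-i)_+^2 .
$$
Choose integers $K_i$ such that $(1+\varepsilon_i^2)^{K_i}Y_i\ge Y_{i+1}$.

We select times $0=N_0<n_1<N_1<n_2<\cdots$ by induction, with the notation $A_i=4/\gamma_{n_i}$ and $p_i=2^{-i}/A_i$. Given $N_{i-1}$, choose $n_i$ such that
$$
p_i(N_{i-1}+1)\le\eta_i\quad\text{and}\quad\mathsf P\bigl(\operatorname{Binomial}(n_i-N_{i-1},p_i)<K_i\bigr)\le\eta_i.\tag{4.1}
$$
This is possible because $\gamma_n\to0$, while $n\gamma_n\to+\infty$ along a subsequence. Then choose $N_i>n_i$ such that $4\gamma_{N_i}A_i\le1$.

With probability $p_i$, the sample has *type $i$*: it is $g_k=ah_i$, where $a$ is uniform on $[A_i,2A_i]$. With the remaining probability, $g_k=0$. Each $\nabla h_i$ is $4$-Lipschitzian and $g=\frac32\sum2^{-i}h_i$, so the instance is smooth. Since $h_i$ vanishes on the ball with center $0$ and radius $i/2$, $\sup_k\|\nabla g_k\|$ is bounded on bounded sets.

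If $y>0$, a step of type $i$ at time $n$ maps $(w,y)$ to $(w^+,y^+)$, where
$$
|w^+|=\bigl||w|-\lambda\bigr|,\qquad y^+=y+\varepsilon_i\lambda,\qquad\lambda=\gamma_na\Delta,\qquad\Delta=(|w|-\varepsilon_iy-i)_+ .
$$
In particular, the second coordinate never decreases. Define
$$
S_i=\{y\ge Y_i,\ |w|\ge8\varepsilon_iy\},\qquad Z_i=\{y>0,\ |w|\le\varepsilon_iy+i\},
$$
and start at $x_0=(8,8)\in S_1$. We establish three facts.

*(a) A step of type $l<i$ at a time $n\ge N_{i-1}$ preserves $S_i$, $S_{i+1}$, and $Z_i$.* Indeed, $\lambda\le\Delta/2$, so $|w|$ does not increase. If the point moves, then
$$
|w^+|-\varepsilon_ly^+-l=\Delta-(1+\varepsilon_l^2)\lambda\ge0,
$$
and hence $|w^+|\ge\varepsilon_ly^+\ge8\varepsilon_iy^+$.

*(b) A step of type $i$ from a point of $S_i$ at a time $n<n_i$ stays in $S_i$ and multiplies $y$ by at least $1+\varepsilon_i^2$.* Indeed, $i\le\varepsilon_iy\le|w|/8$ and $\gamma_na\ge4$, so $\lambda\ge3|w|$. Therefore $y^+\ge(1+24\varepsilon_i^2)y$ and
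$$
|w^+|-8\varepsilon_iy^+\ge(1-8\varepsilon_i^2)\lambda-2|w|\ge0 .
$$

*(c) For a step of type $i$ from a point with $y>0$ outside $Z_i$,*
$$
\mathsf P\bigl(|w^+|<8\varepsilon_{i+1}y^+\bigr)\le\eta_i\,\mathsf P\bigl((w^+,y^+)\in Z_i\bigr).\tag{4.2}
$$
To prove this, put $\varepsilon=\varepsilon_i$, $\delta=8\varepsilon_{i+1}$, $Y=y+\varepsilon|w|$, and $e=\lambda-|w|$. Then $|w^+|=|e|$ and $y^+=Y+\varepsilon e$, and $\lambda$ is uniform on some interval $[T,2T]$. The event on the left of (4.2) implies that $|e|<2\delta Y$, so its probability is at most $4\delta Y/T$. The event on the right occurs whenever $|e|\le\varepsilon Y/2$.

Suppose that the left-hand side of (4.2) is positive. Then $[T,2T]$ contains a point $\lambda_0$ with $|\lambda_0-|w||<2\delta Y\le\varepsilon Y/4$. Since $|w|>\varepsilon y$, we have $|w|\ge\varepsilon Y/2$, and hence $T\ge\lambda_0/2\ge\varepsilon Y/8$. Thus $[T,2T]$ contains an interval of length $\varepsilon Y/8$ that contains $\lambda_0$, and $|e|\le\varepsilon Y/2$ on this interval. The probability on the right is therefore at least $\varepsilon Y/(8T)$. As $32\delta/\varepsilon=\eta_i$, (4.2) follows.

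We now discard three families of events.

1. Type $i$ is drawn before time $N_{i-1}$. By (4.1), this has probability at most $\eta_i$.
2. Type $i$ is drawn fewer than $K_i$ times in $[N_{i-1},n_i)$. By (4.1), this has probability at most $\eta_i$.
3. At some time $n\in[n_i,N_i)$, no type larger than $i$ has yet been drawn, and a step of type $i$ moves the point into $\{|w|<8\varepsilon_{i+1}y\}$.

To bound the third probability, note that steps of type $i$ fix the points of $Z_i$. By (a), the iterates can therefore enter $Z_i$ at most once during $[n_i,N_i)$ before a larger type is drawn. Summing (4.2) over $n$ shows that the third event has probability at most $\eta_i$.

With probability at least $1-3\sum\eta_i=1-\eta$, none of these events occurs for any $i$. In that case, no type larger than $i$ is drawn before $N_i$. If $x_{N_{i-1}}\in S_i$, then (a) and (b) give $x_{n_i}\in S_{i+1}$. Next, (a) and the exclusion of the third event give $x_{N_i}\in S_{i+1}$. By induction, this holds for every $i$. Since $Y_i\to+\infty$, the increasing second coordinate tends to $+\infty$. ∎

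The second construction keeps track of the variance, and its objective is strongly convex.

**Proposition 4.2.** *Let $q\ge1$. Let $\pi\colon[1,+\infty)\to(0,+\infty)$ be decreasing and integrable, with $s\mapsto s^q\pi(s)$ increasing. There exists a constant $K_0$, depending only on $q$, with the following property. For every $\theta\in(0,1]$, there is a smooth instance in $\mathbb R$ with $g(x)=x^2/2$ such that $\mathsf E|g_k'(x)|^2$ is locally bounded and*
$$
\mathsf E|g_k'(x)|^2=O\bigl(x^2/\pi(\log_2|x|)\bigr)\quad\text{as }|x|\to+\infty.\tag{4.3}
$$
*Moreover, let $\eta\in(0,1)$, let $L_0$ be sufficiently large, and set $L_{n+1}=L_n+\theta\pi(L_n)$. If $x_0=4^{L_0}$ and $\gamma_n\ge K_0\theta\pi(L_n)$ for every $n$, then $\mathsf P(|x_n|\to+\infty)\ge1-\eta$.*

*Proof.* Put $J=524$, $K_0=2^{J+q+8}$, and $p_j=2^{q+1}\theta\,\pi(\max\{j,j_0\})$ for $j\in\mathbb N$. Here $j_0$ is so large that
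$$
\sum_jp_j<1\quad\text{and}\quad p_{j+J}\ge p_j/2\ \text{ for every }j .
$$
Let $h_j$ be the even convex $C^1$ function with $h_j(0)=0$ whose second derivative on $[0,+\infty)$ is the indicator of $[0,1)$ if $j=0$, and of $[2^{j-1},2^j)$ if $j\ge1$. With probability $p_j$, set $g_k=2Uh_j/p_j$, where $U$ is uniform on $[0,1]$. Otherwise, set $g_k=0$. Then $g=\sum_jh_j=|\cdot|^2/2$. For $\ell\in\mathbb N$ and $|x|<2^{\ell+1}$,
$$
\mathsf E|g_k'(x)|^2=\frac43\sum_{j\le\ell+1}\frac{h_j'(x)^2}{p_j}\le\frac{4x^2}{3p_{\ell+1}},
$$
which gives local boundedness and (4.3).

**A one-step estimate.** Let $2^\ell\le|x|<2^{\ell+1}$ with $\ell\ge J$, and let $\gamma\ge2^{J+6}p_\ell$. We claim that
$$
\mathsf E|x-\gamma g_k'(x)|^{-1/2}\le(1-p_\ell)|x|^{-1/2}.\tag{4.4}
$$
By symmetry, assume that $x>0$. Set $w_j=2\gamma h_j'(x)/(p_jx)$ and $\varphi(w)=\mathsf E|1-Uw|^{-1/2}-1$. We must show that $\sum_jp_j\varphi(w_j)\le-p_\ell$. Direct integration gives
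$$
1+\varphi(w)=\begin{cases}\dfrac2{1+\sqrt{1-w}}\le1+w,&0\le w\le1;\\[3mm]\dfrac{2(1+\sqrt{w-1})}w\le\sqrt{8/w},&w\ge1.\end{cases}
$$
Thus $\varphi(w)\le2\min\{1,w\}$ for every $w\ge0$, and $\varphi(w)\le-1/2$ for $w\ge32$.

We have $h_0'(x)=1$ and $h_j'(x)=2^{j-1}$ for $1\le j\le\ell$. Hence $w_0\le\dots\le w_\ell$ and $w_{\ell-J+1}\ge2^{-J-1}\gamma/p_\ell\ge32$. Let $i\in\{0,\dots,\ell-J\}$ be the smallest index such that $w_{i+1}\ge32$. If $i\ge1$, then
$$
\sum_{j\le i}p_j\varphi(w_j)\le2\sum_{j\le i}p_jw_j=4p_iw_i\le128p_i .
$$
If $i=0$, this sum is at most $2p_i$. The term $j=\ell+1$ is at most $2p_i$. Each of the terms $j=i+1,\dots,i+J$ is at most $-p_i/4$, and all the remaining terms are nonpositive. The total is at most $(130-J/4)p_i=-p_i\le-p_\ell$. This proves (4.4).

**Escape.** Put $\alpha_n=\theta\pi(L_n)$, and take $L_0\ge j_0+J+1$ so large that $\alpha_0\le1/2$. Note that $L_n\to+\infty$. Let $\tau=\inf\{n:|x_n|<2^{L_n}\}$ and $X_n=|x_n|^{-1/2}$.

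On the event $[\tau>n]$, the integer $\ell=\lfloor\log_2|x_n|\rfloor$ satisfies $p_\ell\le2p_{\ell+1}\le2^{q+2}\alpha_n$. Hence (4.4) applies with $\gamma=\gamma_n$. If $|x_n|\le4^{L_n}$, then $p_\ell\ge2^{q+1}\theta\pi(2L_n)\ge2\alpha_n$. Otherwise, $X_n\le2^{-L_n}$. In both cases,
$$
\mathsf E(X_{n+1}\mid\mathcal F_n)\le(1-2\alpha_n)X_n+2\alpha_n2^{-L_n}\quad\text{on }[\tau>n].
$$
Set $m_n=\mathsf E(X_n1_{[\tau\ge n]})$. Then $m_0=2^{-L_0}$ and $m_{n+1}\le(1-2\alpha_n)m_n+2\alpha_n2^{-L_n}$. Since $1-\alpha_n\le2^{-\alpha_n}$, induction gives $m_n\le2\cdot2^{-L_n}$. By Markov's inequality, $\mathsf P(\tau=n)\le2\cdot2^{-L_n/2}$. Comparing each term with an integral over $[L_n,L_{n+1}]$, we obtain
$$
\mathsf P(\tau<+\infty)\le2\sum_n2^{-L_n/2}\le\frac3\theta\int_{L_0}^\infty\frac{2^{-s/2}}{\pi(s)}\,ds .
$$
Since $1/\pi(s)\le s^q/\pi(1)$, this is at most $\eta$ for large $L_0$. On $[\tau=+\infty]$, we have $|x_n|\ge2^{L_n}\to+\infty$. ∎

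We can now state the characterizations. Say that $(\gamma_n)$ *tolerates* $\psi$ if Algorithm 1.2 converges almost surely to a $Z$-valued random variable, from every starting point, on every instance of Problem 1.1 (in any dimension) that satisfies Assumption 3.1 and satisfies Assumption 3.2 with a constant multiple of $\psi$.

**Theorem 4.3.**

*(i) A decreasing Robbins–Monro sequence tolerates every increasing function $\psi$ if and only if $\sup_nn\gamma_n<+\infty$.*

*(ii) Suppose that $\psi$ is increasing and that $\psi(r)/r^2$ is increasing on $[1,+\infty)$. Then every Robbins–Monro sequence tolerates $\psi$ if and only if*
$$
\int_1^\infty\frac{r\,dr}{\psi(r)}=+\infty .
$$

*(iii) Let $c>0$, $a\in(1/2,1)$, and $b\ge0$. The sequence $\gamma_n=c(n+1)^{-a}$ tolerates $\psi(r)=(1+r^2)\ln^b(e+r)$ if and only if $b<a/(1-a)$.*

*In each negative case, there is a smooth instance on which $\|x_n\|\to+\infty$ with probability as close to $1$ as desired. In (ii) and (iii), its objective is $x^2/2$ on $\mathbb R$.*

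*Proof.* (i): Sufficiency follows from Theorem 3.5(ii), and necessity from Proposition 4.1.

(ii): If the integral diverges, then $\Theta\equiv+\infty$ and Theorem 3.6 applies. Suppose that it converges. The function $V(s)=4^{-s}\psi(2^s)$ is increasing on $[0,+\infty)$, and $1/V$ is integrable. Set
$$
\pi(s)=2\int_0^1\frac{t\,dt}{V(st)}=\frac2{s^2}\int_0^s\frac{\sigma\,d\sigma}{V(\sigma)} .
$$
Then $\pi$ is decreasing, $\pi\ge1/V$, $s^2\pi(s)$ is increasing, and $\int_0^\infty\pi=2\int_0^\infty1/V<+\infty$. Apply Proposition 4.2 with $q=2$, $\theta=1$, and $\gamma_n=K_0\pi(L_n)$. By (4.3), the second moment is bounded by a multiple of $\psi(|x|)$. Moreover, $\sum\gamma_n=K_0\sum(L_{n+1}-L_n)=+\infty$. Since $L_{n+1}\le2L_n$,
$$
\sum_n\gamma_n^2=K_0^2\sum_n\pi(L_n)(L_{n+1}-L_n)\le4K_0^2\int_{L_0}^\infty\pi(s)\,ds<+\infty .
$$
Thus $(\gamma_n)$ is a Robbins–Monro sequence that does not tolerate $\psi$.

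(iii): The case $b\le1$ follows from Theorem 3.6, since $\Theta\equiv+\infty$. For $b>1$, we have $\Theta(R)\asymp(\ln R)^{1-b}$, $t_n\asymp n^{1-a}$, and $\rho_n\asymp n^{1-2a}$. The ratio in (3.8) is therefore of order $n^{b(1-a)-a}$, which tends to $0$ if $b<a/(1-a)$.

Now suppose that $b\ge q:=a/(1-a)$. Since $q>1$, Proposition 4.2 applies to $\pi(s)=s^{-q}$, and the second moment of its instance is bounded by a multiple of $\psi(|x|)$. By convexity, $L_{n+1}^{1+q}\ge L_n^{1+q}+\theta$, so that $L_n^{1+q}\ge\theta(n+1)$. As $q/(1+q)=a$,
$$
K_0\theta\pi(L_n)\le K_0\theta^{1-a}(n+1)^{-a}\le\gamma_n
$$
when $\theta$ is small enough. Proposition 4.2 then gives divergence. ∎

**Remark 4.4.** The three structural hypotheses of Theorem 3.5 cannot be omitted. Take $f_k=0$ and $\gamma_n=1/(n+1)$.

(i) *Growth of the mean.* Let $g_k(x)=x^4/4$ and $x_0=2$. By induction, $x_n^2\ge3(n+1)$ and $|x_{n+1}|\ge2|x_n|$. Examples of this kind are well known [2].

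(ii) *Convexity of the samples.* Let $(\chi_j)_{j\in\mathbb Z}$ be a continuous partition of unity on $\mathbb R$, with $\chi_j$ supported in $[j-1,j+1]$. Let $g_k(0)=0$. Set $g_k'(x)=-1+(x+1)\chi_j(x)/p_j$ with probability $p_j>0$, and $g_k'=-1$ with the remaining probability. Then $g(x)=x^2/2$, and the sampled gradients are uniformly bounded on bounded sets. From $x_0=0$, we have $x_n=t_n$ for every $n$, unless some index $j$ is drawn at a time when $|t_n-j|\le1$. There are finitely many such times for each $j$. If the $p_j$ are small enough, then $x_n\to+\infty$ with probability close to $1$.

(iii) *Finite dimension.* Let $K_j=6(j+1)$, and let $H$ be the Hilbert sum of spaces $H_j$ with $\dim H_0=1$ and $\dim H_{j+1}=K_j^2$. Denote the projection onto $H_j$ by $P_j$. Let $k=(e_j)_{j\ge1}$, where $e_j$ is uniform in an orthonormal basis of $H_j$. Take a $C^2$ function $\chi$ with $0\le\chi''\le2$, $\chi=0$ on $(-\infty,2]$, and $\chi'=1$ on $[3,+\infty)$. Define the convex functions
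$$
g_k(x)=\sum_{j\ge0}4^j\chi\Bigl(2^{-j}\bigl(\sqrt{4^j+\|P_jx\|^2}+K_j\langle x,e_{j+1}\rangle\bigr)\Bigr).
$$
The $j$th term vanishes when $(1+K_j)\|x\|\le2^j$. Hence every $g_k$ is minimized at $0$, and the gradients are uniformly bounded on bounded sets. The mean Hessian of the $j$th term is at most $5P_j+4P_{j+1}$, so $\nabla g$ is $9$-Lipschitzian. Let $x_0\in H_0$ with $\|x_0\|=3$. Suppose that $x_n\in H_0\oplus\dots\oplus H_n$ and $\|P_nx_n\|=3\cdot2^n$. Then the component of $\nabla g_k(x_n)$ orthogonal to this subspace is $2^nK_ne_{n+1}$, so the same two properties hold at time $n+1$. Every trajectory therefore diverges.

## 5. Application to importance sampling

Uncontrolled variance arises naturally when an integral is sampled from a distribution that is poorly matched to the integrand.

**Problem 5.1.** Let $\mu$ be a $\sigma$-finite measure on $(K,\mathcal K)$ and let $f\in\Gamma_0(H)$. Let $h_k\colon H\to\mathbb R$ be convex functions with subgradient selections $h_k'$, both jointly measurable in $(k,x)$. Suppose that $g=\int_Kh_k\,\mu(dk)$ is real-valued and satisfies (1.1). The goal is to find a point in $Z=\operatorname{Argmin}(f+g)$, which is assumed to be nonempty and bounded.

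If the indices are drawn with density $\varpi$, the usual analysis requires a growth bound on $\int\|h_k'(x)\|^2\varpi(k)^{-1}\mu(dk)$. With harmonic step sizes, every positive density can be used.

**Proposition 5.2.** *In Problem 5.1, let $\varpi$ be any strictly positive probability density with respect to $\mu$. Let $(k_n)$ be independent with law $\varpi\mu$, let $c>0$, let $x_0\in H$, and set*
$$
\gamma_n=\frac c{n+1},\qquad x_{n+1}=\operatorname{prox}_{\gamma_nf}\Bigl(x_n-\frac{\gamma_n}{\varpi(k_n)}h_{k_n}'(x_n)\Bigr).
$$
*Then $d_Z(x_n)\to0$ almost surely.*

*Proof.* The functions $g_k=h_k/\varpi(k)$ are convex, and their expectation under $\varpi\mu$ is $g$. Corollary 3.7 applies. ∎

The instance of Proposition 4.2 is an importance sampling scheme for the decomposition $x^2/2=\sum_jh_j(x)$. Hence Proposition 5.2 fails for $\gamma_n=c(n+1)^{-a}$, whatever $a\in(1/2,1)$ and $c>0$.
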